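\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[T1]{fontenc}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\cZ}{\mathcal{Z}}
\theoremstyle{plain}
\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}

\title{\bfseries What can Mendelian randomization estimate when the exposure distributions at different genotypes cross?}
\author{Claude}
\date{Autonomous unpublished manuscript}

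\begin{document}
\maketitle

\begin{abstract}
\noindent Tchetgen Tchetgen recently showed, under either of two structural conditions, that a variant's Wald ratio averages the slope of a nonlinear dose-response, with weights that are nonnegative if the exposure distribution functions at different genotypes do not cross. We remove the non-crossing requirement and replace the first-stage models behind both conditions by one weaker condition, concordance. Under concordance, an aligned ratio that equals the Wald ratio in the absence of crossing is a nonnegatively weighted average of causal slopes, for any instrument and any pattern of crossings. Concordance is necessary as well as sufficient, for each pair of genotypes. For a discrete instrument we find all linear estimands that are valid under it: they are generated by one ratio for each region enclosed by the distribution functions. Finally, we determine the statistical price of crossing. With $n$ observations per genotype and at most $K$ crossings, the minimax error for the aligned ratio is of order $\min(Kn^{-1/2},n^{-1/4})$. One estimator attains this order for every $K$, and assuming a control function does not improve it.
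\end{abstract}

\section{Introduction}

Mendelian randomization measures the effect of an exposure by dividing a variant's association with the outcome by its association with the exposure. When the effect varies with dose and between people, this Wald ratio is at best an average of causal slopes. The classical argument requires the instrument to move everyone in one direction~\cite{AI,AGI}. Later work asks for a common direction only in distribution within confounder strata~\cite{Small}, or lets the direction depend on covariates and on the value of the instrument~\cite{CFNQ}. A variant that widens the exposure distribution~\cite{Yang} can meet none of these requirements if it raises high exposures and lowers low ones.

Tchetgen Tchetgen~\cite{TT} studies such variants through two lenses: no unmeasured common effect modifier (NUCEM), and an exposure control function (ECoF). Results 1--3 of that paper express the Wald ratio as a weighted average derivative under either lens. The average is guaranteed to be \emph{proper}, that is, to have nonnegative weights, only under an additional non-crossing condition. In one of its examples a valid variant has a ratio of $1.76$ although no causal slope exceeds $1.37$.

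We ask whether a proper average can be recovered when the distributions do cross, and under exactly what assumption. It can, by aligning each genotype contrast with the direction in which it moves exposure at the person's own dose (Result~\ref{res:main}). The assumption needed contains the first-stage models of both lenses (Proposition~\ref{prop:lenses}) and cannot be weakened (Result~\ref{res:nec}). NUCEM can also hold through a restriction on the outcome alone, and in that case we show that no such repair exists (Proposition~\ref{prop:outcome}). We then describe everything else of this kind that a discrete instrument identifies (Result~\ref{res:cells}) and find the minimax rate of estimation (Result~\ref{res:rate}).

The closest earlier work is that of Dong and Lee~\cite{DL}, which follows a regression discontinuity analysis~\cite{DLG}. For discrete instruments they weight quantile-specific ratios by the absolute change in the exposure quantile, and prove the result proper under either monotonicity or rank similarity. For a binary instrument our ratio is their estimand, and the idea of correcting its sign is theirs. What is new is the exact condition under which it is proper, its form for arbitrary instruments, the classification of all alternatives, and the minimax theory; their estimators use semiparametric specifications. Reorienting an instrument according to measured covariates is due to S{\l}oczy\'nski~\cite{Slo}. Torgovitsky~\cite{Torg} uses crossing points for identification when both stages have scalar disturbances, a restriction we do not make. All proofs are in the Appendix.

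\section{The aligned ratio for a continuous exposure}
\label{sec:setting}

We follow the notation of~\cite{TT}, with exposure $A$, outcome $Y$ and unmeasured confounder $U$ of any dimension. The instrument $Z$ takes values in a set $\cZ$ and may be an allele count, a score or a vector of genotypes. A \emph{coding} is a nonconstant real function $X=x(Z)$. The instrumental-variable conditions are in force throughout: $Z\indep U$, and the law of $Y$ given $(A,U,Z)=(a,u,z)$ is that of the potential outcome $Y(a)$ given $U=u$. Its mean $h(a,u)$ is locally absolutely continuous in $a$, with slope $h'(a,u)$, and $h'(a)=\E\{h'(a,U)\}$. Write
\[
S(a\mid u,z)=\pr(A>a\mid U=u,Z=z),\qquad S(a\mid z)=\E\{S(a\mid U,z)\},
\]
and assume that $S(\cdot\mid z)$ is continuous. For integrability, put $\Lambda=|Y|+|h(0,U)|+|\int_0^A\{1+|h'(a,U)|\}\dd a|$ and assume that $\E(\Lambda\mid Z=z)<\infty$ for each $z$ and $\E(\Lambda^2+X^2)<\infty$.

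For two instrument values define
\[
D_{zz'}(a,u)=S(a\mid u,z)-S(a\mid u,z'),\qquad \delta_{zz'}(a)=S(a\mid z)-S(a\mid z').
\]
Let $Z'$ be an independent copy of $Z$, with $X'=x(Z')$. The Wald ratio, when its denominator is nonzero, is
\begin{equation}\label{eq:wald}
\beta_{\IV}=\frac{\cov(X,Y)}{\cov(X,A)}=\frac{\int\E\{h'(a,U)g(a,U)\}\dd a}{\int g(a)\dd a},\qquad g(a,u)=\tfrac12\E\{(X-X')D_{ZZ'}(a,u)\},
\end{equation}
where $g(a)=\E\{g(a,U)\}=\cov\{X,\ind(A>a)\}$ is the weight of~\cite{TT}. With $\sgn0=0$, we define the \emph{aligned ratio} by
\begin{equation}\label{eq:aligned}
\beta^\sharp=\frac{\E\{\psi(A,Z)Y\}}{\E\{\psi(A,Z)A\}},\qquad \psi(a,z)=\E\{|x(z)-X'|\,\sgn\delta_{zZ'}(a)\}.
\end{equation}
The function $\psi$ is determined by the law of genotype and exposure. At a dose where $S(a\mid z)$ increases strictly with $x(z)$, it is the usual centered instrument $x(z)-\E(X)$. At a dose where the order is reversed, it is the negative of that.

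\section{What the aligned ratio estimates when the distributions cross}

\subsection{One condition on the first stage}

Because $\psi(A,Z)$ depends on the confounded exposure, it is not automatically a valid instrument. The following condition makes it one.

\begin{condition}[Concordance]\label{cond:conc}
For all $z,z'$ and every dose $a$, if $S(a\mid z)\ge S(a\mid z')$ then $S(a\mid U,z)\ge S(a\mid U,z')$ almost surely.
\end{condition}

\noindent Whichever genotype makes a given dose more likely to be exceeded in the population does so, weakly, in every stratum. The genotype that does so may change from dose to dose, and the size of its effect may depend on $U$ in any way. This is stochastic monotonicity~\cite{Small} applied separately to each indicator $\ind(A>a)$. For discrete treatments, ordered choice models with transition-specific thresholds have the same property~\cite{HUV}.

\begin{result}\label{res:main}
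Suppose that concordance holds and that $A$ is not independent of $Z$. For every outcome model and every coding,
\begin{equation}\label{eq:main}
\beta^\sharp=\frac{\int\E\{h'(a,U)\,g^\sharp(a,U)\}\dd a}{\int g^\sharp(a)\dd a},\qquad g^\sharp(a,u)=\tfrac12\E\{|X-X'|\,|D_{ZZ'}(a,u)|\}\ge0.
\end{equation}
The total weight at dose $a$ is identified from exposure and genotype data:
\[
g^\sharp(a)=\E\{g^\sharp(a,U)\}=\tfrac12\E\{|X-X'|\,|\delta_{ZZ'}(a)|\}.
\]
Its integral is positive and at least $|\cov(X,A)|$. If $S(\cdot\mid z)\ge S(\cdot\mid z')$ whenever $x(z)>x(z')$, then $g^\sharp=g$ and $\beta^\sharp=\beta_{\IV}$.
\end{result}

\noindent Thus $\beta^\sharp$ always lies within the range of the causal slopes. It is defined even for a pure variance locus, whose Wald ratio has denominator zero. The proof (Appendix~\ref{app:main}) constructs potential exposures under which a change of genotype carries nobody across a point where the two distribution functions meet. The side of that point on which a person falls then behaves like a baseline covariate.

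\subsection{The two lenses as special cases}

In~\cite{TT}, NUCEM is the equation $\int\cov\{h'(a,U),g(a,U)\}\dd a=0$. An ECoF is a function $T$ of $(A,Z)$ with $Y(a)\indep(A,Z)\mid T$, $T\indep Z$ and $A=\kappa(T,Z)$; it takes the place of $U$.

\begin{proposition}\label{prop:lenses}
Concordance holds in each of the following cases.
\begin{enumerate}
\item The treatment density is additive, $f(a\mid u,z)=f_1(a,u)+f_2(a,z)$. Then $\beta^\sharp=\int h'g^\sharp/\int g^\sharp$.
\item NUCEM holds for every outcome model, and $Z$ is replaced by the two-valued instrument that contrasts the laws of $Z$ reweighted by $(X-\E X)_+$ and by $(X-\E X)_-$. This leaves the Wald ratio unchanged, and the aligned ratio becomes
\[
\frac{\cov\{X,Y\sgn g(A)\}}{\cov\{X,A\sgn g(A)\}}=\frac{\int h'(a)|g(a)|\dd a}{\int|g(a)|\dd a}.
\]
\item There is an ECoF with $\kappa(\cdot,z)$ increasing for every $z$, as in Imbens and Newey~\cite{IN}.
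\item There is any ECoF, $Z$ has a positive density on an open interval $\cZ$, $S(a\mid z)$ is continuously differentiable in $(a,z)$, and $\kappa(t,\cdot)$ is continuously differentiable with derivative locally dominated by an integrable function of $t$.
\item Exposure is the level at which a continuous, strictly decreasing production rate $P(\cdot,U)$ meets a continuous, nondecreasing clearance rate $Q(\cdot,Z)$.
\end{enumerate}
\end{proposition}

\noindent The proof is in Appendix~\ref{app:lenses}. Monotonicity in the instrument also implies concordance, directly from the definition. Parts (iii) and (iv) need no common-support condition. Part (iv) works by showing that such a smooth ECoF preserves ranks, which agrees with Kasy's finding that control functions restrict the dimension of heterogeneity~\cite{Kasy}. An ECoF that permutes ranks between discrete genotypes need not be concordant. In part (v) the whole production curve is personal, so the heterogeneity is infinite dimensional.

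\paragraph{An example outside both lenses.} Let $Z$ be an allele count, and let $U_1$ be a fair Bernoulli variable independent of a standard normal $U_2$. Put
\begin{equation}\label{eq:example}
A=U_2+U_1Z(1+U_2),\qquad Y(a)=U_1a.
\end{equation}
The variant raises the mean and spread of exposure in half the population and does nothing in the other half. Concordance holds. NUCEM, monotonicity and rank similarity all fail, and no ECoF exists (Appendix~\ref{app:lenses}).

\subsection{Concordance cannot be weakened}

Fix two instrument values and drop their subscripts. The aligned ratio for this pair is $\Delta/\int|\delta|$, where
\begin{equation}\label{eq:Delta}
\Delta=\E\{Y\sgn\delta(A)\mid Z=z\}-\E\{Y\sgn\delta(A)\mid Z=z'\}.
\end{equation}

\begin{result}\label{res:nec}
For a given first stage and pair $z,z'$, statements (i) and (ii) below are equivalent. If the event $\delta(A)=0$ has probability zero at both instrument values, they are also equivalent to (iii).
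\begin{enumerate}
\item The pair is concordant.
\item For every outcome model there is a function $\tau$, with $\inf_uh'(a,u)\le\tau(a)\le\sup_uh'(a,u)$, such that $\E(Y\mid Z=z)-\E(Y\mid Z=z')=\int\tau(a)\delta(a)\dd a$.
\item For every outcome model with $h'\ge0$, we have $\Delta\ge0$.
\end{enumerate}
\end{result}

\noindent (Appendix~\ref{app:nec}.) Statement (ii) says that the Wald ratio applies the observed weight $g\propto\delta$ to some average causal slope at each dose. Result~\ref{res:nec} therefore identifies all first stages that support this reading without a restriction on the outcome. Statement (iii) shows that the same class is the exact domain of validity of the estimand of~\cite{DL}.

The remaining example of NUCEM in~\cite{TT} is the additive outcome, $h(a,u)=h(a)+\nu(u)$, with an arbitrary first stage. Here nothing can do better than recoding the instrument.

\begin{proposition}\label{prop:outcome}
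Let $\cZ$ be finite and fix the law of $(Z,A)$. Exactly one of the following holds.
\begin{enumerate}
\item Some coding has a weight $g$ that is nonnegative and not identically zero.
\item Two additive-outcome models with this law of $(Z,A)$ have the same law of $(Z,A,Y)$, although $h'>0$ everywhere in one and $h'<0$ everywhere in the other.
\end{enumerate}
\end{proposition}

\noindent A binary instrument with crossing distribution functions falls under (ii). Hence Result~\ref{res:main} cannot be extended to all of NUCEM by any choice of estimand.

\paragraph{Illustration.} The dispersive variant in the illustration of~\cite{TT} has an additive treatment density, and its three distribution functions cross at $a^*=23/35$. Hence $\psi(a,z)=(z-\E Z)\sgn(a-a^*)$. Table~\ref{tab:illus} splits the ratio at $a^*$. Each side supplies a proper average slope. The Wald ratio extrapolates from the two, while the aligned ratio interpolates between them.

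\begin{table}[!htbp]\centering\small
\caption{Population values for variant 4 of~\cite{TT}. All sigmoid slopes lie in $[0,1.37]$. Details are in Appendix~\ref{app:illus}.}
\label{tab:illus}
\begin{tabular}{lrrrr}
\toprule
&\multicolumn{2}{c}{Coefficient in}&\multicolumn{2}{c}{Dose-response}\\
&$\beta_{\IV}$&$\beta^\sharp$&J-shaped&Sigmoid\\
\midrule
Average slope below $a^*$&$-0.95$&$0.33$&$-0.87$&$0.09$\\
Average slope above $a^*$&$1.95$&$0.67$&$0.78$&$0.95$\\
\midrule
Wald ratio&&&$2.34$&$1.76$\\
Aligned ratio&&&$0.24$&$0.67$\\
\bottomrule
\end{tabular}
\end{table}

\section{What else a discrete instrument identifies}

Let $\cZ$ be finite, each value having positive probability. The survival curves enclose regions of the plane, which we call cells. Formally, for a nonempty proper subset $J$ of $\cZ$ put
\[
\pi_J(a,u)=\Bigl\{\min_{z\in J}S(a\mid u,z)-\max_{z\notin J}S(a\mid u,z)\Bigr\}_+,
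\]
and define $\pi_J(a)$ in the same way from $S(a\mid z)$. A \emph{cell} is a pair $C=(J,I)$ in which $I$ is a maximal open interval where $\pi_J(a)>0$. Its area is $|C|=\int_I\pi_J(a)\dd a$.

For $z\in J$, let $B_z$ be the doses in $I$ at which $z$ attains $\min_{y\in J}S(a\mid y)$. For $z\notin J$, let $B_z$ be those at which it attains $\max_{y\notin J}S(a\mid y)$. Break ties by a fixed order. The \emph{cell ratio} compares outcomes along the upper and lower boundaries:
\begin{equation}\label{eq:cell}
\beta_C=\frac1{|C|}\Bigl[\sum_{z\in J}\E\{Y\ind(A\in B_z)\mid Z=z\}-\sum_{z\notin J}\E\{Y\ind(A\in B_z)\mid Z=z\}\Bigr].
\end{equation}

\begin{result}\label{res:cells}
Assume concordance.
\begin{enumerate}
\item Each cell ratio is a proper average of causal slopes:
\[
\beta_C=\frac1{|C|}\int_I\E\{h'(a,U)\pi_J(a,U)\}\dd a,\qquad \E\{\pi_J(a,U)\}=\pi_J(a).
\]
Both $\beta_{\IV}$ and $\beta^\sharp$ have the form $\sum_Cw_J|C|\beta_C/\sum_Cw_J|C|$, with $w_J=\cov\{X,\ind(Z\in J)\}$ for the first and $w_J=\E\{|X-X'|\ind(Z\in J,Z'\notin J)\}$ for the second.
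\item For uniformly bounded functions $\omega_C$, the parameter
\[
\theta_\omega=\sum_C\int_I\omega_C(a)\,\E\{h'(a,U)\pi_J(a,U)\}\dd a
\]
is identified if each $\omega_C$ is constant almost everywhere on its interval. Otherwise it takes every real value among concordant models with the same observed law.
\item Suppose that the exposure densities are positive and continuous on one open interval and vanish outside it. Let $\Psi=\sum_z\E\{\phi_z(A)Y\mid Z=z\}$ with bounded $\phi_z$, and consider all concordant models with the given law of $(Z,A)$. Then $\Psi$ vanishes whenever $h'\equiv0$ if and only if $\Psi=\sum_Cc_C|C|\beta_C$ for fixed bounded constants $c_C$. It is nonnegative whenever $h'\ge0$ if and only if, in addition, every $c_C\ge0$.
\end{enumerate}
\end{result}

\noindent (Appendix~\ref{app:cells}.) Parts (ii) and (iii) are in the spirit of Goff's characterization of what is identified without outcome restrictions when the treatment takes finitely many values~\cite{Goff}.

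\paragraph{Implication for practice.} If each variant is concordant on its own, every convex combination of their aligned ratios is proper. If the whole genotype vector is concordant, more is true. The per-variant ratios, and the inverse-variance weighted estimand for independent variants, are Wald ratios for different codings of that vector. By part (i) they combine the same cell ratios and differ only in coefficients that exposure data reveal.

\section{What crossing costs in estimation}

In practice the crossing points are unknown. Misplacing one introduces an error that depends on the level of the outcome, and so is exposed to confounding. These errors can accumulate, which makes it unwise to follow every crossing of the empirical curves.

Let $\cZ$ be finite with known frequencies. We observe independent samples of $(A,Y)$, of size $n_z$ at value $z$, and put $n=\min_zn_z$. Over unordered pairs, let $\lambda_{zz'}$ be proportional to $\pr(Z=z)\pr(Z=z')|x(z)-x(z')|$ and sum to one. Then
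\begin{equation}\label{eq:pairs}
\beta^\sharp=\frac{\sum\lambda_{zz'}\Delta_{zz'}}{\sum\lambda_{zz'}\int|\delta_{zz'}|}.
\end{equation}
For $K\in\{1,2,\dots,\infty\}$ and $d>0$, let $\mathcal P(K,d)$ consist of the concordant models in which $A\in[0,1]$, $|Y(a)|\le1$ and $|h'(a,u)|\le1$ on $[0,1]$, each $\delta_{zz'}$ changes sign at most $K$ times, and the denominator of \eqref{eq:pairs} is at least $d$. The curves may be tangent or coincide on intervals, and they need not have densities.

For each pair, let $\hat\delta$ be the difference of the empirical survival functions. Among left-continuous functions $s:[0,1]\to\{-1,1\}$ that jump only at exposures observed in the two samples, choose $\hat s$ to maximize
\begin{equation}\label{eq:penalty}
\int_0^1s(a)\hat\delta(a)\dd a-n^{-1/2}N(s),
\end{equation}
where $N(s)$ counts the jumps. Penalties of this type are familiar from step-function regression~\cite{Boysen}. Let $\hat\Delta$ be the difference between the two sample means of $\hat s(A)Y$. Define $\hat\beta$ by substituting $\hat\Delta$ and $\hat\delta$ in \eqref{eq:pairs} and truncating to $[-1,1]$. The estimator uses neither $K$ nor $d$.

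\begin{result}\label{res:rate}
Let $r_n=\min(Kn^{-1/2},n^{-1/4})$. There are absolute constants $c_1,c_2>0$ such that, for all $n$ and $K$,
\[
\sup_{\mathcal P(K,d)}\E|\hat\beta-\beta^\sharp|\le c_1r_n/d.
\]
If $d\le\min_z\sum_{z'\ne z}\lambda_{zz'}/100$, every estimator has worst-case mean absolute error at least $c_2r_n$ over $\mathcal P(K,d)$. The lower bound holds already among the Imbens--Newey models in this class with $h(a,u)$ linear in $a$.
\end{result}

\noindent (Appendix~\ref{app:rate}.) A fixed number of crossings preserves the root-$n$ rate. Each further crossing adds an error of order $n^{-1/2}$ until the total reaches $n^{-1/4}$. Because the lower bound lies inside the ECoF lens, weakening that lens to concordance costs nothing in the minimax rate.

\section{Discussion}

Under the additive density model and under a rank-preserving control function, the negative weights produced by crossing belong to the Wald ratio and can be avoided. Concordance is the property of these first stages that permits this, and it holds much more widely. A dispersive variant can therefore contribute a proper average of causal slopes.

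The results have three limits. First, the aligned ratio needs exposure and outcome measured on the same people, or published associations of genotype with the products $Y\ind(A>a)$ at the crossing points. Ordinary two-sample summary statistics do not suffice, which supports the case made in~\cite{TT} for individual-level data. Second, concordance concerns an unmeasured variable. If it fails, the aligned ratio may be nonzero when exposure has no effect, whereas the Wald numerator remains zero; the latter is the safer test of the causal null. Third, the aligned ratio still depends on the variant through its weights. Result~\ref{res:cells} shows that a discrete instrument permits reweighting between cells but not by dose within them. Going further requires stronger assumptions, such as the additive model under which Chen, Zhang and Cui identify the whole curve~\cite{CZC}.

\appendix
\numberwithin{equation}{section}
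\section*{Appendix}

\noindent Let $\eta$ be uniform on $(0,1)$ and independent of $(U,Z)$, and put $A_z=\inf\{a:S(a\mid U,z)\le\eta\}$. By right-continuity,
\begin{equation}\label{eq:couple}\tag{A.0}
A_z>a\quad\Longleftrightarrow\quad S(a\mid U,z)>\eta.
\end{equation}
Thus $(A_z,U)$ has the law of $(A,U)$ given $Z=z$, and $\E\{\phi(A)Y\mid Z=z\}=\E\{\phi(A_z)h(A_z,U)\}$ for bounded $\phi$. This coupling is a device for the proofs; the true potential exposures need not follow it. The moment conditions on $\Lambda$ and $X$ justify the uses of Fubini's theorem below.

\section{The aligned ratio: proof of Result~\ref{res:main}}
\label{app:main}

The following lemma extends to crossing curves the fact that a monotone coupling moves no mass across a point where two distribution functions touch; see~\cite{NW} for that case.

\begin{lemma}\label{lem:path}
Let $z,z'$ be a concordant pair. Almost surely, if $A_{z'}<A_z$ then $\delta_{zz'}>0$ on the closed interval $[A_{z'},A_z]$.
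\end{lemma}

\begin{proof}
Let $\mathcal D$ consist of the rationals and the finite endpoints of the components of the open set $\{\delta_{zz'}>0\}$. It is countable, so almost surely it contains neither $A_z$ nor $A_{z'}$. By concordance and \eqref{eq:couple}, almost surely no $a\in\mathcal D$ with $\delta_{zz'}(a)\le0$ satisfies $A_{z'}\le a<A_z$. If $A_{z'}<A_z$, a rational between them therefore lies in a component $I$ of $\{\delta_{zz'}>0\}$. The finite endpoints of $I$ are zeros of $\delta_{zz'}$ and belong to $\mathcal D$, so they lie outside $[A_{z'},A_z]$. Hence $[A_{z'},A_z]\subset I$.
\end{proof}

\paragraph{One pair.} Absolute continuity gives
\[
h(A_z,U)-h(A_{z'},U)=\int h'(a,U)\{\ind(A_z>a)-\ind(A_{z'}>a)\}\dd a.
\]
Without using concordance, it follows that
\begin{equation}\label{eq:pairwald}
\E(Y\mid Z=z)-\E(Y\mid Z=z')=\int\E\{h'(a,U)D(a,U)\}\dd a.
\end{equation}
Under concordance, apply Lemma~\ref{lem:path} in both orders. Almost surely, either $A_z=A_{z'}$, or $\sgn\delta(A_z)=\sgn\delta(A_{z'})=\sgn(A_z-A_{z'})$. In both cases
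\[
h(A_z,U)\sgn\delta(A_z)-h(A_{z'},U)\sgn\delta(A_{z'})=\int h'(a,U)\,|\ind(A_z>a)-\ind(A_{z'}>a)|\dd a.
\]
By \eqref{eq:couple} the absolute difference has conditional mean $|D(a,U)|$ given $U$. Therefore
\begin{equation}\label{eq:pairaligned}
\Delta=\int\E\{h'(a,U)|D(a,U)|\}\dd a,\qquad \E|D(a,U)|=|\delta(a)|,
\end{equation}
where the second identity holds because $D(a,U)$ has one sign.

\paragraph{Averaging over pairs.} Multiplying \eqref{eq:pairwald} by $(X-X')/2$ and averaging gives the numerator of \eqref{eq:wald}. Since $\delta_{z'z}=-\delta_{zz'}$, exchangeability of $Z$ and $Z'$ gives
\[
\E\{\psi(A,Z)Y\}=\tfrac12\E\{|X-X'|\Delta_{ZZ'}\}.
\]
Inserting \eqref{eq:pairaligned} gives the numerator of \eqref{eq:main} and the formula for $g^\sharp(a)$. The choice $h(a,u)=a$ gives the denominators, and \eqref{eq:pairs} follows.

Clearly $g^\sharp\ge|g|$. If $\int g^\sharp=0$, then $S(\cdot\mid Z)=S(\cdot\mid Z')$ almost surely on $\{X\ne X'\}$. Choose $c$ with $0<\pr(X\le c)<1$. Applying this equality on $\{X\le c<X'\}$ shows, by independence, that $S(\cdot\mid Z)$ is almost surely one fixed curve, so $A\indep Z$. Finally, if the curves are ordered as the coding is, concordance gives $(X-X')D_{ZZ'}(a,U)\ge0$ almost surely, and so $g^\sharp(a,U)=g(a,U)$.\qed

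\section{The two lenses: proof of Proposition~\ref{prop:lenses} and the example}
\label{app:lenses}

It suffices in each case to show that $D(a,U)$ is almost surely nonnegative or almost surely nonpositive, since its mean is $\delta(a)$.

\paragraph{Parts (i), (iii) and (v).} In (i), $D(a,u)=\delta(a)$, so also $g^\sharp(a,u)=g^\sharp(a)$. In (iii), the sets $\{t:\kappa(t,z)>a\}$ are upper intervals, hence nested as $z$ varies. In (v), $A>a$ exactly when $P(a,U)>Q(a,Z)$, and these events too are nested.

\paragraph{Part (ii).} Take $h'(a,u)=k(a)\nu(u)$ with $k$ smooth and compactly supported and $\nu$ bounded. NUCEM gives $\int k(a)\cov\{\nu(U),g(a,U)\}\dd a=0$. The covariance is right-continuous in $a$, so it vanishes for every $a$ and $\nu$. Taking $\nu=g(a,\cdot)$ gives $g(a,U)=g(a)$ almost surely. The two reweighted laws have the same normalizing constant $c=\E(X-\E X)_+$, and the difference between their expectations of any variable is its covariance with $X$ divided by $c$. Thus the Wald ratio is unchanged and $D(a,U)=g(a)/c$. Now use \eqref{eq:pairaligned}.

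\paragraph{Part (iv).} Since $T$ is a function of $(A,Z)$ and $T\indep Z$, for almost every $z$ the variable $T$ is almost surely a function of $\kappa(T,z)$. Fix such a $z$ and write $\partial_z\kappa(T,z)=v\{\kappa(T,z)\}$. For any $\phi$ with a continuous, compactly supported derivative,
\[
\E[\phi\{\kappa(T,z)\}]=\phi(-\infty)+\int\phi'(a)S(a\mid z)\dd a.
\]
Differentiating in $z$ gives $\int\phi'vf=\int\phi'\partial_zS$, where $f=-\partial_aS$. Hence $vf=\partial_zS$ for almost every $a$, a form of the identity of Hoderlein and Mammen~\cite{HM}. By the chain rule,
\[
\frac{\mathrm d}{\mathrm dz}S\{\kappa(T,z)\mid z\}=-fv+\partial_zS=0\quad\text{almost surely}.
\]
This holds simultaneously on a countable dense set of $z$, and then everywhere by continuity. So $V=S\{\kappa(T,z)\mid z\}$ does not depend on $z$. It is uniform, and $\{\kappa(T,z)>a\}$ equals $\{V<S(a\mid z)\}$ up to a null set. These events are nested.\qed

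\paragraph{Example \eqref{eq:example}.} When $U_1=0$, $D=0$. When $U_1=1$, exposure is increasing in $U_2$, so $D$ has one sign as in (iii). Hence the model is concordant. The curves cross at $a=-1$, so monotonicity fails. We have $\beta_{\IV}=1$ but $h'(a)=1/2$, so NUCEM fails. If $T$ were an ECoF, then, because $U_1=Y(1)$, the variable $\pr(U_1=1\mid A,Z)=\pr(U_1=1\mid T)$ would be independent of $Z$. It is constant at $Z=0$ and nonconstant at $Z=1$, a contradiction. Rank similarity would make the conditional rank an ECoF, so it fails too.

\section{Necessity: proofs of Result~\ref{res:nec} and Proposition~\ref{prop:outcome}}
\label{app:nec}

\paragraph{Result~\ref{res:nec}, (i) implies (ii) and (iii).} Where $\delta(a)\ne0$ take $\tau(a)=\E\{h'(a,U)|D(a,U)|\}/|\delta(a)|$. Elsewhere $D(a,U)=0$ almost surely and $\tau$ is immaterial. Apply \eqref{eq:pairwald} and \eqref{eq:pairaligned}.

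\paragraph{(ii) implies (i).} Take $h'(a,u)=k(a)\nu(u)$, with $k\ge0$ smooth and compactly supported and $0\le\nu\le1$. Then $0\le\tau\le k$, so \eqref{eq:pairwald} gives
\[
\int k(a)\E\{\nu(U)D(a,U)\}\dd a\le\int k(a)\{\delta(a)\}_+\dd a.
\]
By right-continuity, $\E\{\nu(U)D(a,U)\}\le\{\delta(a)\}_+$ for every $a$ and $\nu$. At a fixed $a$ choose $\nu=\ind\{D(a,\cdot)>0\}$. This gives $\E(D_+)\le(\E D)_+$, which forces $D(a,U)$ to have one sign.

\paragraph{(iii) implies (i).} Let $\mu_u$ be the law of $A$ given $(u,z)$ minus its law given $(u,z')$. For $-\infty\le a\le\infty$ put $G(a,u)=\int_{(a,\infty)}\sgn\delta\dd\mu_u$. Apply (iii) to $h=k(\cdot)\nu(u)$, with $\nu\ge0$ bounded and with smooth nondecreasing $k$ tending boundedly to $\ind(\cdot>a)$. This gives $\E\{\nu(U)G(a,U)\}\ge0$, so $G(a,U)\ge0$ almost surely.

Summing over the components of $\{\delta\ne0\}$ gives $\E\{G(a,U)\}=|\delta(a)|$, where $\delta(\pm\infty)=0$. Hence $G(\cdot,U)$ vanishes almost surely at all endpoints of these components, and so $\mu_U(I)=0$ for every component $I$. By assumption, $|\mu_U|$ almost surely gives no mass to $\{\delta=0\}$. Only a component containing $a$ can therefore contribute to $\mu_U(a,\infty)$, and
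\[
D(a,U)=\mu_U(a,\infty)=G(a,U)\sgn\delta(a).
\]
This is concordance.\qed

\paragraph{Proposition~\ref{prop:outcome}.} With an additive outcome $\cov(X,Y)=\int h'g$, so (i) excludes (ii). Suppose that (i) fails. As $k$ ranges over bounded smooth functions with $k'>0$, the vectors $[\E\{k(A)\mid Z=z\}-\E\{k(A)\}]_{z\in\cZ}$ form a convex set. In finite dimensions, a convex set that omits the origin admits a linear functional that is nonnegative on it and positive somewhere on it~\cite[Theorem 11.3]{Rock}. Such a functional would be a coding with $\cov\{X,k(A)\}=\int k'g\ge0$ for all these $k$, with strict inequality for one. Letting $k'$ concentrate near any point, and using continuity of $g$, would give (i).

Hence $\E\{k(A)\mid Z\}$ is constant for some such $k$. Center and scale $k$ so that the constant is zero and $|k|<1$. Let $U=\pm1$ with equal probability, independently of $Z$. Given $(u,z)$, let $A$ have density $1-uk(a)$ with respect to its observed law at $z$. Let $Y(a)\in\{-2,2\}$ have mean $k(a)+u$. The law of $(Z,A)$ is the prescribed one and $\E(U\mid A,Z)=-k(A)$. Thus $Y$ is uniform on $\{-2,2\}$ and independent of $(A,Z)$. The same construction with $-k$ gives the same observed law and the opposite slope.\qed

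\section{Cell ratios: proof of Result~\ref{res:cells}}
\label{app:cells}

Put $L_J=\max_{z\notin J}A_z$ and $R_J=\min_{z\in J}A_z$. The event $L_J\le a<R_J$ is the event $\{z:A_z>a\}=J$. By \eqref{eq:couple} its probability given $U$ is $\pi_J(a,U)$. Concordance orders the stratum curves at $a$ as the population curves are ordered, so $\E\{\pi_J(a,U)\}=\pi_J(a)$. We work on the event of probability one on which Lemma~\ref{lem:path} holds for all pairs.

\paragraph{Part (i).} Fix $C=(J,I)$ and $z\in J$. If $A_z>R_J$, the lemma shows that $z$ fails to attain $\min_{y\in J}S(a\mid y)$ at both $a=A_z$ and $a=R_J$, so neither point is in $B_z$. Hence in all cases $h(A_z,U)\ind(A_z\in B_z)=h(R_J,U)\ind(R_J\in B_z)$. The same argument applies to $z\notin J$ and $L_J$. The bracket in \eqref{eq:cell} is therefore the expectation of
\begin{equation}\label{eq:ends}
h(R_J,U)\ind(R_J\in I)-h(L_J,U)\ind(L_J\in I).
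\end{equation}
If $L_J<R_J$, the lemma gives $\pi_J>0$ on $[L_J,R_J]$, so this interval is contained in $I$ or disjoint from it. If $L_J>R_J$, it gives $\pi_J=0$ at both points, so neither is in $I$. If $L_J=R_J$, the terms cancel. In every case \eqref{eq:ends} equals $\int_Ih'(a,U)\ind(L_J\le a<R_J)\dd a$, which proves the formula for $\beta_C$.

Splitting according to the value of $\{z:A_z>a\}$ gives $g(a,u)=\sum_Jw_J\pi_J(a,u)$ for the first choice of $w_J$, and $g^\sharp(a,u)=\sum_Jw_J\pi_J(a,u)$ for the second. Substitute in \eqref{eq:wald} and \eqref{eq:main}. The sums over cells converge absolutely, because $\sum_C\int_I\E\{|h'|\pi_J\}\le\sum_z\E(\Lambda\mid Z=z)$.

\paragraph{Part (ii).} For constant weights, $\theta_\omega=\sum_C\omega_C|C|\beta_C$. Otherwise, since intervals are connected, there are a cell $C=(J,I)$ and a point $a_0\in I$ such that $\omega_C$ is not almost everywhere constant on any neighborhood of $a_0$. As $\pr(L_J<a_0<R_J)=\pi_J(a_0)>0$, there is a bounded interval $(a_1,a_2)\subset I$ around $a_0$ for which $F=\{L_J\le a_1,\ R_J\ge a_2\}$ has positive probability.

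Enlarge the confounder to $(U,\eta)$ and set $A=A_Z$. This preserves concordance, the observed law and $\theta_\omega$. Let $\bar\omega$ be the average of $\omega_C$ on $(a_1,a_2)$. Put $k(a)=\int_{a_1}^a(\omega_C-\bar\omega)$ on that interval and $k=0$ elsewhere. Add $c\,\ind_Fk(a)$ to $Y(a)$. On $F$ no $A_z$ lies in $(a_1,a_2)$, so the observed outcome is unchanged. But $\theta_\omega$ changes by $c\,\pr(F)\int_{a_1}^{a_2}(\omega_C-\bar\omega)^2$, and $c$ is arbitrary.

\paragraph{Part (iii).} Sufficiency follows from (i). For necessity, let $(J,I)$ be a cell, or let $J=\cZ$ with $I$ the common support. For smooth $k$ with compact support in $I$, take $U=\pm1$ with equal probability and
\[
S(a\mid u,z)=S(a\mid z)+\epsilon\,u\,k(a)\ind(z\in J).
\]
For small $\epsilon>0$ these are survival functions, because the densities are bounded below on the support of $k$. They are concordant, because only differences between $J$ and its complement change, and those are bounded away from zero there. The outcome $h(a,u)=u$ gives $\int k'\sum_{z\in J}\phi_z=0$. So $\sum_{z\in J}\phi_z$ is almost everywhere constant on $I$. Call the constant $c_C$ for a cell and $c_0$ for $J=\cZ$.

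Now take any concordant model. Let $v_1<\dots<v_m$ be the distinct values of the $A_z$, and put $J_i=\{z:A_z>v_i\}$. By the proof of (i), for $i<m$ the interval $[v_i,v_{i+1}]$ lies in that of a cell $C_i=(J_i,I_i)$. Write $c_i=c_{C_i}$ and $c_m=0$. The $A_z$ have densities, so almost surely $\sum_{z:A_z=v_i}\phi_z(v_i)=c_{i-1}-c_i$. Summation by parts gives
\[
\sum_z\phi_z(A_z)h(A_z,U)=c_0h(v_1,U)+\sum_{i=1}^{m-1}c_i\int_{v_i}^{v_{i+1}}h'(a,U)\dd a.
\]
The outcome $h\equiv1$ shows that $c_0=0$, and taking expectations gives $\Psi=\sum_Cc_C|C|\beta_C$.

If $\Psi\ge0$ whenever $h'\ge0$, then $\Psi=0$ whenever $h'\equiv0$, by considering $h$ and $-h$. In the enlarged model of (ii), the slope $\ind(a\in I,\ L_J\le a<R_J)$ gives $\Psi=c_C|C|$, so $c_C\ge0$.\qed

\section{The minimax rate: proof of Result~\ref{res:rate}}
\label{app:rate}

\paragraph{Upper bound: the error for one pair.} Let
\[
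q(a)=\E\{Y\ind(A\le a)\mid Z=z\}-\E\{Y\ind(A\le a)\mid Z=z'\},
\]
with empirical version $\hat q$. Put $e=\sup|\hat\delta-\delta|$ and $e'=\sup|\hat q-q|$. After symmetrization and sorting by exposure, the supremum for one sample is a maximal partial sum of independent signs with coefficients bounded by $1/n_z$. Doob's inequality then bounds its second moment by $16/n_z$. Hence $\E(e^2)$ and $\E(e'^2)$ are at most $64/n$.

From $h(A,U)\ind(A\le a)=h(a,U)\ind(A\le a)-\int_0^ah'(t,U)\ind(A\le t)\dd t$ we obtain
\[
q(a)=-B(a)+\int_0^av(t)\dd t,\qquad B(a)=\E\{h(a,U)D(a,U)\},\quad v(a)=\E\{h'(a,U)D(a,U)\}.
\]
By concordance and \eqref{eq:pairaligned}, $|B|\le|\delta|$, $|v|\le|\delta|$ and $\Delta=\int v\sgn\delta$. In particular $B(0)=B(1)=0$.

Almost surely the observed exposures are distinct, so the jumps of $\hat\delta$ are at most $1/n$ in size. Suppose that $\hat s$ jumps at $c$. Reversing $\hat s$ on either of the two gaps between observations adjacent to $c$ does not increase $N$. By optimality, $\hat s\hat\delta\ge0$ on both gaps. So $\hat\delta(c-)\hat\delta(c)\le0$, whence $|\hat\delta(c)|\le1/n$ and $|B(c)|\le e+1/n$.

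Write $\hat N=N(\hat s)$ and $\ell(s)=\int(|\delta|-s\delta)$. We have $|\int(\hat s-\sgn\delta)v|\le\ell(\hat s)$. Summation by parts in $\hat\Delta=\int\hat s\dd\hat q$ now gives
\begin{equation}\label{eq:error}
|\hat\Delta-\Delta|\le(2\hat N+1)e'+2\hat N(e+1/n)+\ell(\hat s).
\end{equation}

\paragraph{Upper bound: the penalty.} The function $\hat s$ maximizes \eqref{eq:penalty} over all step functions with values $\pm1$. Indeed, on a gap where a competitor takes both values, replacing it by the better constant neither lowers the integral nor increases $N$. Since $|\int(s-\hat s)(\hat\delta-\delta)|\le2e$,
\[
\ell(\hat s)+n^{-1/2}\hat N\le\rho_n+2e,\qquad \rho_n=\inf_s\{\ell(s)+n^{-1/2}N(s)\}.
\]
With \eqref{eq:error} this yields
\[
|\hat\Delta-\Delta|\le e'+2\{1+n^{1/2}(e+e')\}(\rho_n+2e).
\]
By the Cauchy--Schwarz inequality, $\E|\hat\Delta-\Delta|$ is at most an absolute constant times $\rho_n+n^{-1/2}$.

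Following the signs of $\delta$ gives $\rho_n\le Kn^{-1/2}$. Alternatively, cut $[0,1]$ into $m$ equal intervals and take $s$ constant on each, equal to $\sgn\delta$ on those containing no zero of $\delta$. On each of the others, $|\delta|$ is at most the variation of $\delta$ there. The total variation of $\delta$ is at most $2$, so $\ell(s)\le4/m$ and $N(s)\le m-1$. With $m=\lceil n^{1/4}\rceil$ we get $\rho_n\le5n^{-1/4}$. Thus $\rho_n+n^{-1/2}\le6r_n$.

Finally, write \eqref{eq:pairs} as $\beta^\sharp=H/W$, with estimates $\hat H$ and $\hat W$. Then $\E|\hat W-W|\le8n^{-1/2}$. We have $|\beta^\sharp|\le1$ by Result~\ref{res:main}, and $\hat\beta$ minimizes $|t\hat W-\hat H|$ over $|t|\le1$. Therefore
\[
W|\hat\beta-\beta^\sharp|\le2\bigl(|\hat H-H|+|\hat W-W|\bigr),
\]
and $W\ge d$ gives the upper bound.

\paragraph{Lower bound: two first stages.} Let $z^*$ be a value with $n_{z^*}=n$, and put $M=\min(K,\lfloor n^{1/4}\rfloor)$. Define $p(u)=u(1-u)$ and
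\[
b(u)=\frac{\sin(2\pi Mu)}{4\pi M}\quad(0\le u\le\tfrac12),\qquad b(u)=(-1)^M\frac{\sin\{2\pi(u-\frac12)\}}{4\pi}\quad(\tfrac12\le u\le1).
\]
The function $b$ is continuously differentiable with $|b'|\le1/2$. The two models correspond to $\epsilon=0$ and $\epsilon=1/(8\pi n^{1/2})$. Let $U$ have density $1-\epsilon p'(u)$ on $[0,1]$. Exposure is
\[
\kappa_1(U)=U+b(U)\ \text{ at }z^*,\qquad \kappa_0(U)=U-\epsilon p(U)\ \text{ at every other }z.
\]
Both maps are increasing bijections of $[0,1]$, so these are Imbens--Newey first stages. Moreover $\kappa_0$ is the distribution function of $U$, so $\kappa_0(U)$ is uniform.

For $z\ne z^*$, the sign of $\delta_{z^*z}\{\kappa_0(u)\}$ is that of $\kappa_1(u)-\kappa_0(u)=b(u)+\epsilon p(u)$. Its zeros lie in $\{|b|\le\epsilon/4\}$, which consists of one interval around each of the $M+2$ zeros of $b$. On these intervals $|b'|>0.49>\epsilon|p'|$, so each contains at most one zero. Two of the zeros are $0$ and $1$, leaving at most $M\le K$ sign changes. Also
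\[
1\ge\int|\delta_{z^*z}|=\E|b(U)+\epsilon p(U)|\ge\frac{1-\epsilon}{4\pi^2}-\frac\epsilon4>\frac1{100},
\]
so the denominator of \eqref{eq:pairs} is at least $d$.

\paragraph{Lower bound: the outcomes.} Let $F=\{u\in[0,1/2]:|\sin(2\pi Mu)|\ge1/2\}$, a set of measure $1/3$ on which $|b|\ge1/(8\pi M)$. Put $\nu(u)=M\int_0^u\ind_F\sgn b$. This function rises and falls alternately by $1/3$, so $0\le\nu\le1/3$. Define
\[
\gamma(u)=\frac{\nu(u)-\nu\{\kappa_0(u)\}}{b(u)+\epsilon p(u)},\qquad h(a,u)=\nu\{\kappa_0(u)\}+\gamma(u)\{a-\kappa_0(u)\},
\]
with $\gamma=0$ when its numerator is zero. If $t\in F\cap[\kappa_0(u),u]$, then
\[
|b(u)+\epsilon p(u)-b(t)|\le3\epsilon/8\le1/(16\pi M).
\]
So the denominator of $\gamma(u)$ has the sign of $b(t)$ and absolute value at least $1/(16\pi M)$. The numerator is at most $M\epsilon/4$ in absolute value. It follows that
\[
0\le\gamma(u)\le4\pi M^2\epsilon\le\tfrac12,\qquad \gamma(u)\,|b(u)+\epsilon p(u)|=M\int_{\kappa_0(u)}^u\ind_F(t)\dd t.
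\]
Hence $|h|\le5/6$ on $[0,1]$, and we may let $Y(a)=\pm1$ have mean $h(a,U)$ there. Both models belong to $\mathcal P(K,d)$.

When $\epsilon=0$, $\beta^\sharp=0$. In the other model only pairs involving $z^*$ contribute to \eqref{eq:pairs}, and they have the same ratio. By \eqref{eq:pairaligned}, and because $p(t)\ge t/2$ on $F$,
\[
\beta^\sharp\ge\Delta_{z^*z}=M\int_F\pr\{\kappa_0(U)<t<U\}\dd t=M\epsilon\int_Fp(t)\dd t\ge\frac{M\epsilon}{36}.
\]

\paragraph{Lower bound: indistinguishability.} At $z\ne z^*$, in both models $A$ is uniform and $\E(Y\mid A)=\nu(A)$. At $z^*$, in both models $A=\kappa_1(U)$ and $\E(Y\mid U)=\nu(U)$, so only the density of $U$ differs. The $\chi^2$ divergence between the two laws of the entire sample is thus $(1+\epsilon^2/3)^n-1<10^{-3}$, and their total variation distance is below $1/2$. By Le Cam's two-point argument~\cite{Tsy}, the two mean absolute errors of any estimator sum to at least the distance between the targets times one minus this total variation distance. One of them is therefore at least
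\[
\frac{M\epsilon}{144}\ge\frac{r_n}{2304\pi}.\tag*{\qedsymbol}
\]

\section{Illustration parameters}
\label{app:illus}

The parameters are those of variant 4 in~\cite[Appendix F]{TT}. The allele frequency is $0.4$. With probability $0.1$, exposure is $a^*+\sigma_Z\xi$, where $\sigma_z=0.5+0.35z$ and $\xi\sim N(2/7,1)$; otherwise its law does not depend on $Z$. The population slopes are $h'(a)=0.8a-0.65$ and $h'(a)=(2.2/0.7)\varphi\{(a-1.6)/0.7\}$, where $\varphi$ is the standard normal density. With $(w_0,w_1)=(0.6,0.4)$, the average slopes above and below $a^*$ are
\[
\beta_\pm=\sum_{k=0}^1w_k\,\frac{\E[\{h(a^*+\sigma_{k+1}\xi)-h(a^*+\sigma_k\xi)\}\ind(\pm\xi>0)]}{0.35\,\E\{\xi\ind(\pm\xi>0)\}}.
\]
They follow from truncated normal moments for the J-shaped curve and from quadrature for the sigmoid. With $m_+=\E(\xi_+)=0.558$ and $m_-=\E(\xi_-)=0.272$,
\[
\beta_{\IV}=\frac{m_+\beta_+-m_-\beta_-}{m_+-m_-},\qquad \beta^\sharp=\frac{m_+\beta_++m_-\beta_-}{m_++m_-}.
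\]
The two Wald ratios agree with those reported in~\cite{TT}.

\end{document}
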